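# The critical rank of empirical Bayes PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes PCA learns a joint prior for $k$ principal components from the data. We ask how fast $k$ may grow before ignorance of this prior becomes costly. Our setting is an $n\times d$ Gaussian spiked model with $d\asymp n$, rank $k=n^{o(1)}$, and bounded super-critical signal strengths. The priors are isotropic and supported in a ball of radius $\sqrt{bk}$, where $b$ is a large constant or grows slowly. We show that the minimax regret against the Bayes oracle has an all-or-nothing transition at $k_*=\log n/\log b$, which is sharp as $b\to\infty$. Below $k_*$, a computationally inefficient estimator has polynomially small regret. Above $k_*$, the regret equals the entire risk of optimally shrunken PCA: on a suitable family of priors, the oracle has vanishing error, while no other estimator improves on singular value shrinkage in the worst case. This holds even when one prior is known exactly and the other is known to within $n^{-1/2+\varepsilon}$ in total variation. In the compound decision model on which the method is built, empirical Bayes succeeds up to $2k_*$.

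## 1 Introduction

In high dimensions, sample principal components (PCs) are noisy, and much of this noise can be removed if the distribution of the true PCs is known. Zhong, Su and Fan [ZSF22] showed that this distribution can be learned from the data. Their EB-PCA method estimates a joint prior for $k$ PCs by nonparametric maximum likelihood, inside an Approximate Message Passing (AMP) algorithm. For fixed rank and fixed priors, it has the same limiting risk as AMP run with the true priors. When the state evolution has a unique fixed point, this risk approaches the Bayes risk over the iterations.

The experiments in [ZSF22] show a large benefit from learning several PCs jointly. It is natural to ask how many PCs any method can treat in this way. Consider the model

$$Y=n^{-1/2}\,USV^\top+Z\in\mathbb R^{n\times d},$$

where the rows of $U$ and $V$ are drawn from unknown isotropic priors on the ball of radius $\sqrt{bk}$ in $\mathbb R^k$. For large $b$, about $b^{k/2}$ points of this ball can be distinguished through the noise. EB-PCA reduces the problem to a compound decision problem with about $n$ observations. This reduction suggests that the priors can be learned well enough whenever $b^{k/2}\ll n$.

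We prove that the correct condition is $b^{k/2}\ll\sqrt n$, and that the failure beyond it is total. Under Assumption 3.1, for every $\varepsilon>0$ and all $b\ge b_0(\varepsilon)$,

$$\text{minimax regret}=\begin{cases}O(n^{-c}), & k\le(1-\varepsilon)\log n/\log b,\\ \text{risk of optimally shrunken PCA}+o(1), & k\ge(1+\varepsilon)\log n/\log b.\end{cases}$$

The second value is the largest possible, since singular value shrinkage attains it without using the priors.

The lower bound rests on three ideas.

1. **A prior that acts as a switch.** We draw the rows of $U$ and $V$ from random codes. The posterior then has two phases. In the *spectral* phase, the Bayes risk is that of shrunken PCA. In the *decoded* phase, it vanishes. We tune the size of the code for $V$ so that the model lies at the boundary between them.

2. **A small unknown component.** Slightly more than $\sqrt n$ rows of $U$ come from a further code, which is too large to be learned from them. Knowing this code is worthless in the spectral phase, but saves order $k$ nats per row in the decoded phase. The total saving exceeds the fluctuations of the log-likelihood, which have size $n^{1/2+o(1)}$. It therefore decides which phase occurs.

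3. **A comparison at finite $n$.** The known error bounds for the replica formula are much larger than this saving. We instead change the prior of one row at a time, while lowering the signal-to-noise ratio. The two rates are matched so that each step changes the mutual information by the same amount in either phase. This shows that knowing the prior translates the phase boundary, without our having to locate the boundary.

Section 2 describes the model and the priors, and Section 3 states the results. Proofs are in the appendices.

### 1.1 Related literature

In the Gaussian sequence model of fixed dimension, nonparametric empirical Bayes has nearly parametric regret for compactly supported priors [JZ09, SG20]. The logarithmic factors are studied in [PW21, CW26]. Recent extensions allow approximately Gaussian observations [CDI26] and correlated observations [HZ26], with coordinatewise posterior means as the benchmark. Our benchmark is the posterior mean given the whole matrix. For PCA, the closest result is the fixed-rank theory of [ZSF22]. We know of no earlier regret lower bound specific to this model.

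The view of a Gaussian mixture as a channel code is taken from [RBO22], which shows that capacity governs the difficulty of learning random mixture centers from independent samples. Our lower bound applies well below the corresponding capacity threshold, because it exploits the dependence between rows.

For known priors, the limiting mutual information was found in [Mio17] for fixed rank. It was extended to growing rank in [Ree20], with error $\operatorname{poly}(k)\,n^{-1/5}$ per row; see also [PBM24]. We need to resolve differences of order $n^{-1/2+\varepsilon}$. Our use of concavity follows [CMX22], and obtaining overlap concentration at a contact point is an idea from [Mou21]. Discontinuous transitions in the signal strength, for a known prior, appear in [LKZ15, BMR20].

Optimal singular value shrinkage was derived in [SN13, GD17]. A message of [ZSF22] is that such rotation-equivariant rules can be improved without knowing the structure of the PCs. Our results give the rank at which this improvement ceases to be possible in the sense of minimax regret.

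## 2 The model and the least favorable priors

### 2.1 Model

Let $\mathcal P(b)$ be the set of distributions on $\mathbb R^k$ with $\mathbb E[uu^\top]=\mathrm{Id}$ and $\|u\|^2\le bk$ almost surely. The rows of $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{d\times k}$ are independent, with laws $\bar\pi\in\mathcal P(b)$ and $\pi\in\mathcal P(b)$ respectively. For a known $S=\operatorname{diag}(s_1,\dots,s_k)$, set

$$X=n^{-1/2}USV^\top,\qquad Y_\lambda=\sqrt\lambda\,X+Z,$$

where $Z$ has i.i.d. $\mathcal N(0,1)$ entries. We observe $Y=Y_1$, which is $\sqrt n$ times the data matrix of [ZSF22]. Write $\gamma=d/n$. The risk of an estimator is

$$\mathcal R_{\bar\pi,\pi}(\hat X)=\frac{\mathbb E\|\hat X(Y)-X\|_F^2}{d\operatorname{Tr}S^2},$$

so that $\hat X=0$ has risk 1. Let $\operatorname{mmse}_{\bar\pi,\pi}(\lambda)$ be the error of $\mathbb E[X\mid Y_\lambda]$, with the same normalization. Define

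$$\operatorname{Reg}_n(\eta)=\inf_{\hat X}\ \sup_{\bar\pi,\pi\in\mathcal P(b)}\big(\mathcal R_{\bar\pi,\pi}(\hat X)-\operatorname{mmse}_{\bar\pi,\pi}(1-\eta)\big)_+ .$$

The usual minimax regret is $\operatorname{Reg}_n(0)$. For $\eta>0$, the oracle is given slightly noisier data.

### 2.2 Priors that behave as codes

For $x\sim\mu$ on $\mathbb R^k$ and $A\succeq0$, consider the observation $y=A^{1/2}x+z$ with $z\sim\mathcal N(0,\mathrm{Id})$. Write

$$I_\mu(A)=I(x;y),\qquad E_\mu(A)=\mathbb E\operatorname{Cov}[x\mid y],\qquad \mathsf C(A)=\tfrac12\log\det(\mathrm{Id}+A).$$

We also apply $\mathsf C$ to scalars. Since the Gaussian law maximizes entropy, $I_\mu\le\mathsf C$ for every isotropic $\mu$.

**Definition 2.1.** Let $C_0$ be a large absolute constant. A prior $\mu\in\mathcal P(2)$ is a *code of rate* $r\in(0,\infty]$ if

- (a) $|I_\mu(A)-\min\{r,\mathsf C(A)\}|\le C_0\sqrt k$ whenever $0\preceq A\preceq e^{\sqrt k}\,\mathrm{Id}$;
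- (b) $\operatorname{Var}_\mu[x^\top Tx]\le C_0k\|T\|^2$ for every symmetric matrix $T$;
- (c) $\mu$ has at most $e^{r+1}$ support points, when $r<\infty$.

A code thus carries as much information as a Gaussian prior until it can be decoded. Let $\nu$ be the law $\mathcal N(0,\varsigma^2\mathrm{Id})$ conditioned on $\|x\|^2\le2k$. For large $k$, we can choose $\varsigma\in[1,1.1]$ so that $\nu$ is isotropic.

**Lemma 2.2.** *Fix $c>0$ and let $k$ be large. Then $\nu$ is a code of rate $\infty$. Let $ck\le r\le k^{3/2}$, let $M=\lceil e^r\rceil$, and let $\hat\nu$ be the empirical law of $M$ independent draws from $\nu$. With probability at least $1-1/M$, there is a distribution $\nu'$ for which $(1-M^{-1/3})\hat\nu+M^{-1/3}\nu'$ is a code of rate $r$.*

### 2.3 The least favorable family

Write $t\cdot\mu$ for the law of $tx$ when $x\sim\mu$. Fix a code $\nu_0$ of rate $r_0$ and a weight $w\le1/b$. Put $\beta=b/2$ and $\beta_0=(1-w\beta)/(1-w)$. For each code $\nu_1$, define

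$$\bar\pi[\nu_1]=(1-w)\big(\sqrt{\beta_0}\cdot\nu_0\big)+w\big(\sqrt\beta\cdot\nu_1\big)\in\mathcal P(b).\tag{2.1}$$

We call rows from the second component *special*. For a fixed prior $\pi$ for $V$, we compare three models.

- In the *oracle model*, $\bar\pi=\bar\pi[\nu_1]$ for a known code $\nu_1$ of rate $r_1$.
- In the *hierarchical model*, $\nu_1$ is generated as in Lemma 2.2 and is not revealed. If the construction fails, a fixed code of rate $r_1$ is used.
- In the *reference model*, $\bar\pi=\bar\pi[\nu]$.

When $e^{r_1}\gg nw$, few special rows share a codeword, so the last two models are close. The parameters are chosen in Appendices B and C.

## 3 Theoretical guarantees

### 3.1 Assumptions

**Assumption 3.1.** As $n,d\to\infty$, the quantities $k,b,S$ may vary, subject to the following conditions.

- (a) The ratio $\gamma=d/n$ is constant.
- (b) There are constants $s_\pm$ with $s_+\ge s_1\ge\dots\ge s_k\ge s_->\gamma^{-1/4}$.
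- (c) We have $k=n^{o(1)}$ and $2\le b\le\exp((\log n)^{1/4})$.

Part (b) is a uniform version of the super-criticality condition of [ZSF22]. Isotropy is the normalization used there, and priors on a compact domain satisfy the Lipschitz condition of that paper.

### 3.2 Limiting risk of shrunken PCA

Define

$$\rho(t)=1-\frac{(\gamma t^2-1)_+^2}{\gamma t^2(1+t)(1+\gamma t)},\qquad R_{\rm PCA}=\frac{\sum_is_i^2\rho(s_i^2)}{\sum_is_i^2}.$$

Under Assumption 3.1, $R_{\rm PCA}$ is bounded away from 0 and 1. The following extends the fixed-rank formula of [SN13, GD17].

**Proposition 3.2.** *Under Assumption 3.1, applying a suitable fixed function to the singular values of $Y/\sqrt n$, and rescaling by $\sqrt n$, gives an estimator with risk $R_{\rm PCA}+o(1)$. This holds uniformly over $\bar\pi,\pi\in\mathcal P(b)$.*

### 3.3 Limiting regret and the critical rank

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$ and let $k_*=\log n/\log b$. There is a constant $b_0=b_0(\varepsilon,\gamma,s_\pm)$ such that the following hold under Assumption 3.1 when $b\ge b_0$.*

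- *(a) If $k\le(1-\varepsilon)k_*$, then $\operatorname{Reg}_n(0)\le n^{-\varepsilon/8}$ for all large $n$.*
- *(b) If $k\ge(1+\varepsilon)k_*$, then $\operatorname{Reg}_n(0)=R_{\rm PCA}+o(1)$.*

Part (a) is uniform over the priors and does not require a unique fixed point. Both parts follow from a more detailed statement.

**Theorem 3.4.** *Fix $a\in(0,1/2]$ and $\varepsilon\in(0,a)$, and put $\alpha=k/(2k_*)$. There is a constant $b_0$ such that the following hold under Assumption 3.1 when $b\ge b_0$.*

- *(a) If $\alpha\le1-a-\varepsilon$, then $\operatorname{Reg}_n(\eta)\le n^{-a-2\varepsilon/3}/\eta$ for all large $n$ and all $\eta\in(0,1)$.*
- *(b) If $\alpha\ge1-a+\varepsilon$, then there are a prior $\pi\in\mathcal P(2)$ and a family $\mathcal F\subset\mathcal P(b)$, of total variation diameter at most $n^{-a+\varepsilon/2}$, such that*
$$\sup_{\bar\pi\in\mathcal F}\operatorname{mmse}_{\bar\pi,\pi}(1-n^{-a})\to0,\qquad \inf_{\hat X}\sup_{\bar\pi\in\mathcal F}\mathcal R_{\bar\pi,\pi}(\hat X)\ge R_{\rm PCA}-o(1).$$
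*Consequently $\operatorname{Reg}_n(\eta)=R_{\rm PCA}+o(1)$ for $0\le\eta\le n^{-a}$.*

Thus an oracle whose signal-to-noise ratio is lowered by $n^{-a}$ can be matched up to rank $2(1-a)k_*$, and no further. As $a$ increases to $1/2$, this rank decreases from $2k_*$ to $k_*$.

### 3.4 Comparison with compound decisions and oracle Bayes AMP

Nothing happens at $k_*$ when the rows are observed independently.

**Proposition 3.5.** *Suppose that Assumption 3.1 holds, $b\ge b_0(\varepsilon)$, and $k\le(2-\varepsilon)k_*$. Consider estimating $\sqrt\gamma\,US\in\mathbb R^{n\times k}$ in standard Gaussian noise. The minimax regret per entry over $\bar\pi\in\mathcal P(b)$ tends to 0.*

The priors of Theorem 3.4 lie at a discontinuous phase transition, and we do not claim that the oracle can be computed efficiently there. Beyond $2k_*$, even the risk formula for oracle Bayes AMP is out of reach. Let

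$$B_0=\operatorname{diag}\Big(\frac{\gamma s_i^4-1}{1+\gamma s_i^2}\Big),\qquad A_0=\gamma S\big(\mathrm{Id}-E_\pi(B_0)\big)S.$$

By [ZSF22], for fixed rank, the first iteration of EB-PCA has limiting errors $\operatorname{Tr}E_\pi(B_0)$ per row of $V$ and $\operatorname{Tr}E_{\bar\pi}(A_0)$ per row of $U$.

**Proposition 3.6.** *Suppose that Assumption 3.1 holds, $b\ge b_0(\varepsilon)$ is fixed, and $k\ge(2+\varepsilon)k_*$. There is a family of priors in $\mathcal P(b)$ on which both of these traces are $O(\sqrt k)$, while every estimator has worst-case risk at least $c/b$ for large $n$. Here $c=c(\gamma,s_\pm)>0$.*

## 4 Conclusion

For isotropic priors on a ball of radius $\sqrt{bk}$ with $b$ large, the Bayes risk of PCA can be attained adaptively up to rank $\log n/\log b$. Beyond this rank, singular value shrinkage is asymptotically minimax for regret. The cause is a vanishing fraction of rows that determines the phase of the whole posterior.

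Two questions remain. First, for fixed $b$ we locate the transition only up to a factor that tends to 1 as $b\to\infty$, and we do not treat small $b$. Second, our estimator below the critical rank is a hierarchical posterior mean. We have not analyzed the EB-PCA algorithm itself at growing rank.

## A Proof preliminaries

**Notation and conventions.** Constants $c,C$ depend only on $\gamma$ and $s_\pm$, except that exponents of $n$ may also depend on $a$ and $\varepsilon$. We write $\tilde O(x)$ for a quantity bounded by $n^{o(1)}x$, which absorbs powers of $b$, $k$ and $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$. All estimates are uniform over the priors under consideration. The binary entropy is $\mathsf h$, the standard Gaussian density is $\phi$, and $K=2\max(1,\gamma)s_+^2$.

### A.1 Gaussian channels

For a bounded random vector with law $\mu$, in any dimension, $I_\mu$ is concave on the positive semidefinite cone and has gradient $E_\mu/2$. See [GSV05], [Ree20, Section 2] and [CMX22, Section 2]. Hence

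$$I_\mu(A')\le I_\mu(A)+\tfrac12\operatorname{Tr}\big[(A'-A)E_\mu(A)\big].\tag{A.1}$$

In particular, $\lambda\mapsto n^{-1}I(X;Y_\lambda)$ is concave, with derivative $\frac\gamma2\operatorname{Tr}S^2\cdot\operatorname{mmse}(\lambda)$.

For a two-component mixture, the chain rule gives

$$I_{(1-w)\mu_0+w\mu_1}=(1-w)I_{\mu_0}+wI_{\mu_1}+I(\text{label};y),\qquad0\le I(\text{label};y)\le\mathsf h(w).\tag{A.2}$$

We also use the Nishimori identity: given the data, the truth is distributed as an independent sample from the posterior.

### A.2 Random codes

*Proof of Lemma 2.2.* This is a form of Shannon's random coding argument. Let $q$ be the density of $\mathcal N(0,\mathrm{Id}+\varsigma^2A)$, and let $\imath=\log(\phi(z)/q(y))$.

Under the unconditioned Gaussian input, $\imath-\mathsf C(\varsigma^2A)$ is half the difference of two $\chi^2_k$ variables. The conditioning event has probability at least $1/2$. So under $\nu$, the output density is at most $2q$, and $\mathbb E|\imath-\mathsf C(\varsigma^2A)|\le2\sqrt{2k}$. This gives property (a) for $\nu$. Property (b) follows in the same way from the Gaussian variance formula.

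For $\hat\nu$, apply Jensen's inequality to the codewords that were not sent:

$$\mathbb E\,I_{\hat\nu}(A)\ge-\mathbb E\log\big(M^{-1}+2e^{-\imath}\big)\ge\min\{r,\mathsf C(A)\}-2\sqrt{2k}-\log3 .$$

By (A.2), changing one codeword changes $I_{\hat\nu}(A)$ by at most $\mathsf h(1/M)$. McDiarmid's inequality therefore bounds the probability of a unit deviation by $2\exp(-cM/\log^2M)$. The map $A\mapsto I_{\hat\nu}(A)$ is $k$-Lipschitz in operator norm. A union bound over a $1/k$-net of size $\exp(O(k^{5/2}))$ makes the lower bound uniform in $A$.

By Hoeffding's inequality, all moments of $\hat\nu$ of degree at most 4 are also within $M^{-2/5}$ of those of $\nu$. The total failure probability is below $1/M$.

Let $\hat\Sigma$ be the second moment matrix of $\hat\nu$, and let $\Sigma'=\hat\Sigma+M^{1/3}(\mathrm{Id}-\hat\Sigma)$. Then $\|\Sigma'-\mathrm{Id}\|\le1/2$. Let $\nu'$ be supported on the $k$ eigenvectors of $\Sigma'$, scaled to squared norm $\operatorname{Tr}\Sigma'\le2k$, with weights proportional to the eigenvalues. Its second moment is $\Sigma'$, so the mixture in the lemma is exactly isotropic.

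The mixture has at most $M+k$ atoms, which gives (c) and the upper bound in (a). The lower bound in (a) follows from (A.2), and (b) follows from the moment estimates. ∎

**Lemma A.1.** *Let $M=\lceil e^{r_1}\rceil$, and suppose $\xi=w(2M^{-1/3}+nw/M)\le1/2$. For $\lambda\le2$, the values of $n^{-1}I(X;Y_\lambda)$ in the hierarchical and reference models differ by at most $\mathsf h(\xi)+Cbk\xi$. The same holds for $n^{-1}I(X;Y_\lambda\mid V)$.*

*Proof.* Use the same $V$, noise, labels and non-special rows in both models. Each special row selects one of the $M$ draws uniformly. In the reference model, replace a selection that repeats an earlier one by a fresh draw from $\nu$. The resulting rows are i.i.d. In the hierarchical model, the selection is replaced only if the construction fails or the component $\nu'$ is chosen. Each row then differs between the models with probability at most $\xi$.

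The set $\mathcal T$ of differing rows has entropy at most $n\mathsf h(\xi)$. Let $(X,Y)$ denote either model and $(\tilde X,\tilde Y)$ the other. Then

$$\begin{aligned}I(X;Y)&\le n\mathsf h(\xi)+I(X_{\mathcal T^c};Y_{\mathcal T^c}\mid\mathcal T)+I(X_{\mathcal T};Y_{\mathcal T}\mid\mathcal T)\\&\le n\mathsf h(\xi)+I(\tilde X;\tilde Y)+\tfrac\lambda2\mathbb E\|X_{\mathcal T}\|_F^2 .\end{aligned}$$

The second line uses the Markov chain $\mathcal T\to\tilde X\to\tilde Y$. The last term is at most $Cnbk\xi$. The same inequalities hold conditionally on $V$. ∎

### A.3 Singular value shrinkage

*Proof of Proposition 3.2.* We use the following rank-one result [BGN12]. For $s>\gamma^{-1/4}$, the top singular value of $Y/\sqrt n$ tends to $y(s)=\sqrt{(1+s^2)(1+\gamma s^2)}/s$, and the others are at most $1+\sqrt\gamma+o(1)$. The product of the left and right cosines between the sample and true PCs tends to $\sqrt{1-\rho(s^2)}$.

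Choose a smooth, bounded, odd function $f$ that vanishes near $[-1-\sqrt\gamma,1+\sqrt\gamma]$ and satisfies $f(y(s))=s\sqrt{\gamma(1-\rho(s^2))}$ on $[s_-,s_+]$. In rank one, $n^{-1}\|\hat X-X\|_F^2\to\gamma s^2\rho(s^2)$. The convergence is uniform in $s$, by compactness and the Lipschitz dependence of the loss on $s$. It remains to show that the loss is additive over components, up to $o(k)$.

Condition on $U$ and $V$. Their normalized Gram matrices are within $n^{-1/3}$ of $\mathrm{Id}$ w.o.p. Let $\mathcal W$ and $\mathcal X_i$ be the symmetric dilations of $Z/\sqrt n$ and of the $i$th component of $X/\sqrt n$, and let $\mathcal X=\sum_i\mathcal X_i$. W.o.p., all relevant spectra lie in a fixed interval and $f(\mathcal W)=0$. The remaining event contributes negligibly because $f$ is bounded. Twice the loss equals

$$\Lambda(\mathcal X)=\operatorname{Tr}\big[f_1(\mathcal W+\mathcal X)-f_1(\mathcal W)\big]-2\operatorname{Tr}\big[f_2(\mathcal W+\mathcal X)\mathcal X\big]+\operatorname{Tr}\mathcal X^2,$$

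with $f_1=f^2$ and $f_2=f$.

Perturbing $f_1$ and $f_2$ by $\delta$ in $C^1$ changes $\Lambda(\mathcal X)$ by at most $C\delta$ times the nuclear norm of $\mathcal X$, which is $O(\delta k)$. The same bound holds for $\sum_i\Lambda(\mathcal X_i)$. We may therefore take $f_1$ and $f_2$ to be polynomials.

Then $\Lambda(\mathcal X)-\sum_i\Lambda(\mathcal X_i)$ is a sum of $k^{O(1)}$ products of bounded factors. Each product contains a factor $e^\top\mathcal W^pe'$, where $e$ and $e'$ are normalized columns of $U$ or $V$ from different components. These vectors satisfy $|e^\top e'|=O(n^{-1/3})$. The law of each block of $\mathcal W^pe'$ is invariant under rotations fixing $e'$. So the factor has $L^2$ norm $O(n^{-1/3})$, and the whole sum is $o(1)$ in mean. ∎

## B Analysis of the two phases

Until Section C.3, we work under the hypotheses of Theorem 3.4(b). They imply

$$k\log b\ge\log n,\qquad k\ge(\log n)^{3/4},\qquad\log b\le k^{1/3}.\tag{B.1}$$

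Set $w=n^{-a+\varepsilon/2}$, $\zeta=\varepsilon/20$, and $\omega=n^{-1/4+3\zeta}$. Then $w$ is polynomially small and $\omega^2=o(w)$.

### B.1 Choice of the rates

For $x\in[0,1]$ and $0<t\le K$, define

$$\psi_t(x)=\mathsf C(\gamma t(1-x))+\frac{\gamma tx}2,\qquad j(x)=\max_{0\le p\le K}\Big\{\mathsf C(p)-\frac{px}2\Big\},\qquad g(t)=\min_x\{\psi_t(x)+\gamma j(x)\}.$$

The function $\psi_t$ is concave and nondecreasing. We have

$$\psi_t'(x)+\gamma j'(x)=\frac\gamma2\Big[\frac{\gamma t^2(1-x)}{1+\gamma t(1-x)}-\min\Big\{K,\frac{1-x}x\Big\}\Big].$$

The first fraction is less than $K$. The unique minimizer is therefore

$$x_*(t)=\min\Big\{1,\frac{1+\gamma t}{\gamma t(1+t)}\Big\}\ge\frac1{1+t},$$

and the envelope theorem gives $g'(t)=\gamma\rho(t)/2$. Put $G(\lambda)=\sum_ig(\lambda s_i^2)$, so that

$$G'(1)=\tfrac\gamma2\operatorname{Tr}S^2\cdot R_{\rm PCA}\asymp k.$$

Using $\psi_t\ge\psi_t(0)$ and $j\geq0$, and then testing $x=1/(1+t)$, we obtain

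$$\mathsf C(\gamma t)\le g(t)\le\mathsf C\big(\gamma t^2/(1+t)\big)+\gamma\mathsf C(t).$$

Hence $\mathsf C(\gamma S^2)\le G(1)\le\mathsf C(\gamma S^2)+\gamma\mathsf C(S^2)-ck$. For a small constant $\kappa>0$, define

$$r_0=\mathsf C(\gamma S^2)-\kappa k,\qquad r_*=(G(1)-r_0)/\gamma .$$

Both rates are of order $k$. For $\kappa$ small enough,

$$r_*\le\mathsf C\big((1-2\kappa)S^2\big)-\kappa k.\tag{B.2}$$

We say that $\pi\in\mathcal P(2)$ *has rate $r$ with error $\Delta$* if $I_\pi\le r+\Delta$ everywhere and $I_\pi(B)\ge\min\{r,\mathsf C(B)\}-\Delta$ for $0\preceq B\preceq K\,\mathrm{Id}$. Throughout, we assume this with $r=r_*+O(\sqrt k)$ and $\sqrt k\le\Delta=O(\sqrt k)$. The constants $c,C,\tau,\tau'$ below do not depend on these two implied constants.

### B.2 The potential

Fix a code $\nu_1$. In *hybrid model* $m\in\{0,\dots,n\}$, exactly $m$ specified rows of $U$ have prior $\bar\pi[\nu_1]$, and the others have prior $\bar\pi[\nu]$. Thus $m=0$ is the reference model and $m=n$ is the oracle model. Let $\mathcal I_m(\lambda)=n^{-1}I(X;Y_\lambda)$.

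Let $\bar I$ be the average of $I_\mu$ over the $n$ row priors $\mu$. By (A.2) and $wbk=o(1)$,

$$\big|\bar I(A)-\min\{r_0,\mathsf C(A)\}\big|\le C\sqrt k\qquad\text{for }0\preceq A\preceq K\,\mathrm{Id}.\tag{B.3}$$

For $0\preceq D\preceq\mathrm{Id}$, define

$$J(D)=\sup_{B\succeq0}\big\{I_\pi(B)-\tfrac12\operatorname{Tr}BD\big\},\qquad\Psi_\lambda(D)=\bar I\big(\lambda\gamma S(\mathrm{Id}-D)S\big)+\tfrac{\lambda\gamma}2\operatorname{Tr}S^2D+\gamma J(D).$$

Suppose that $UA^{1/2}$ and $VB^{1/2}$ are also observed in independent standard Gaussian noise. Let $\mathcal I(\lambda,A,B)$ be the mutual information between $(U,V)$ and all the data, divided by $n$. For a posterior sample $(U',V')$, let

$$R_u=U^\top U'/n,\qquad R_v=V^\top V'/d,\qquad Q_u=\mathbb ER_u,\qquad Q_v=\mathbb ER_v.$$

Then $0\preceq Q_u,Q_v\preceq\mathrm{Id}$. By Section A.1, applied to the vector $(X,U,V)$, the function $\mathcal I$ is jointly concave, and

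$$\partial_\lambda\mathcal I=\tfrac\gamma2\big[\operatorname{Tr}S^2-\mathbb E\operatorname{Tr}SR_uSR_v^\top\big],\qquad\nabla_A\mathcal I=\tfrac12(\mathrm{Id}-Q_u),\qquad\nabla_B\mathcal I=\tfrac\gamma2(\mathrm{Id}-Q_v).\tag{B.4}$$

Moreover $\mathcal I(0,A,B)=\bar I(A)+\gamma I_\pi(B)$.

**Lemma B.1.** *There are constants $\tau,\tau'>0$ such that, for $|\lambda-1|\le\tau'$:*

- *(a) $\mathcal I_m(\lambda)\le\min\{G(\lambda),\ r_0+\gamma r+C\Delta\}$.*
- *(b) If $\operatorname{Tr}D\le\tau k$, then $\Psi_\lambda(D)\ge r_0+\gamma r+c\operatorname{Tr}D-C\Delta$.*
- *(c) If $\operatorname{Tr}D\ge\tau k$, then $\Psi_\lambda(D)\ge G(\lambda)-C\Delta$.*

*Proof.* (a) Let $D\succ0$. Since $I_\pi\le\mathsf C$, the supremum defining $J(D)$ is attained at some $B$. The optimality conditions are $E_\pi(B)\preceq D$ and $\operatorname{Tr}BE_\pi(B)=\operatorname{Tr}BD$.

Set $A=\lambda\gamma S(\mathrm{Id}-E_\pi(B))S$, and bound $\mathcal I(\lambda,0,0)$ by the tangent plane at $(0,A,B)$. At that point $R_u$ and $R_v$ are independent, and the terms containing $Q_u$ cancel. This leaves

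$$\mathcal I_m(\lambda)\le\bar I(A)+\tfrac{\lambda\gamma}2\operatorname{Tr}S^2E_\pi(B)+\gamma J(D)\le\Psi_\lambda(D).$$

The last step holds because $\nabla\bar I\preceq\mathrm{Id}/2$, so the sum of the first two terms of $\Psi_\lambda$ is nondecreasing in $D$.

Letting $D\to0$ gives the bound $r_0+\gamma r+C\Delta$. Taking $D=\operatorname{diag}(x_*(\lambda s_i^2))$ and using $\bar I,I_\pi\le\mathsf C$ gives the bound $G(\lambda)$.

(b, c) By (B.3), $\Psi_\lambda\ge\min\{\Psi^1,\Psi^2\}-C\Delta$. Here $\Psi^1$ and $\Psi^2$ are obtained by replacing $\bar I$ with $r_0$ and with $\mathsf C$, respectively.

For $\Psi^1$, choose $B=(1-2\kappa)S^2$ in $J$ and apply (B.2). For $\lambda\ge1-\kappa$, this gives

$$\Psi^1(D)\ge r_0+\gamma r+c\operatorname{Tr}D-\gamma\Delta.\tag{B.5}$$

For $\Psi^2$, let $x_1\le\dots\le x_k$ be the eigenvalues of $D$, and let $t_i=\lambda s_i^2$. By Horn's inequality, the spectrum of $S(\mathrm{Id}-D)S$ is weakly majorized by $(s_i^2(1-x_i))_i$. The function $p\mapsto p/2-\mathsf C(p)$ is convex and increasing. Hence the first two terms of $\Psi^2$ sum to at least $\sum_i\psi_{t_i}(x_i)$.

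In $J$, restrict to matrices $B\preceq K\,\mathrm{Id}$ that are diagonal in an eigenbasis of $D$. Write $\min\{r,\mathsf C\}=\min_{0\le\vartheta\le1}\{(1-\vartheta)r+\vartheta\mathsf C\}$ and apply the minimax theorem. For some $\vartheta\in[0,1]$,

$$J(D)+\Delta\ge(1-\vartheta)r+\vartheta\sum_ij(y_i),\qquad y_i=\min\{x_i/\vartheta,1\},$$

where $y_i=1$ if $\vartheta=0$. Also $\psi_t(x_i)\ge\psi_t(\vartheta y_i)\ge(1-\vartheta)\psi_t(0)+\vartheta\psi_t(y_i)$. Adding these bounds gives

$$\Psi^2(D)\ge\min\big\{\mathsf C(\lambda\gamma S^2)+\gamma r,\ G(\lambda)\big\}-\gamma\Delta.\tag{B.6}$$

Choose $\tau\le\kappa$ so small that $\mathsf C(\lambda\gamma S(\mathrm{Id}-D)S)\ge r_0$ whenever $\operatorname{Tr}D\le\tau k$ and $|\lambda-1|\le\tau$. Then (b) follows from (B.5).

For (c), recall that $r_0+\gamma r=G(1)+o(k)$. At $\lambda=1$, both the right side of (B.5) and $\mathsf C(\lambda\gamma S^2)+\gamma r$ exceed $G(\lambda)$ by at least $ck$. They still exceed $G(\lambda)$ for $|\lambda-1|\le\tau'$, if $\tau'\le\tau$ is small. ∎

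### B.3 Concentration of the overlap

For $H\in\mathbb R^{k\times k}$, add the observation $Y'=VH+Z'$, and write $\mathcal I_m(\lambda,H)=\mathcal I(\lambda,0,HH^\top)$. Define

$$\mathcal I_m^*(\lambda)=\min_H\Big\{\mathcal I_m(\lambda,H)+\tfrac\gamma2\|H-\omega\,\mathrm{Id}\|_F^2\Big\}.$$

Comparing with $H=0$ shows that any minimizer $H$ satisfies

$$\mathcal I_m(\lambda)\le\mathcal I_m(\lambda,H)\le\mathcal I_m^*(\lambda)\le\mathcal I_m(\lambda)+\gamma k\omega^2/2=\mathcal I_m(\lambda)+o(wk).\tag{B.7}$$

Fix $m$, a value $\lambda=1+O(w)$, and a minimizer $H$. Let $Q$ be the corresponding matrix $Q_v$. The first-order condition is $(2\,\mathrm{Id}-Q)H=\omega\,\mathrm{Id}$, so $\|H\|\le\omega$ and $\|H^{-1}\|\le2/\omega$.

A *neighbor* of this model has the same $H$ and a signal-to-noise ratio within $1/n$ of $\lambda$. In addition, at most one row of $U$ may be given the other prior, or be deleted together with its row of $Y$.

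**Lemma B.2.** *In every neighbor, $\|R_v-Q\|_F\le n^{-\zeta}$ w.o.p.*

*Proof.* Work in the neighbor, and write $\lambda$ for its signal-to-noise ratio. Let $X'=n^{-1/2}U'SV'^\top$ and

$$\mathcal H(H)=\sqrt\lambda\langle X',Y_\lambda\rangle-\tfrac\lambda2\|X'\|_F^2+\langle V'H,VH+Z'\rangle-\tfrac12\|V'H\|_F^2 .$$

Let $L(H)$ be the logarithm of the integral of $e^{\mathcal H(H)}$ over the prior of $(U',V')$. Up to a constant, $\mathbb EL(H)$ equals $\frac d2\|H\|_F^2$ minus the unnormalized mutual information.

Passing to a neighbor changes this mutual information by $O(k)$, uniformly in $H$. The minimality of $H$ and the identity $2H-\omega\,\mathrm{Id}=QH$ therefore give, for every $\Xi$,

$$\mathbb EL(H+\Xi)-\mathbb EL(H)\le d\langle QH,\Xi\rangle+d\|\Xi\|_F^2+O(k).$$

For bounded $H$, the function $L$ is $\tilde O(\sqrt n)$-Lipschitz in the noise, and changes by $\tilde O(1)$ when one row of $U$ or $V$ is changed. By Gaussian concentration and McDiarmid's inequality, $|L-\mathbb EL|\le n^{1/2+\zeta/2}$ w.o.p. at each fixed argument.

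Take $\Xi=\pm n^{-1/4}e_ie_j^\top$. Since $\mathcal H$ is quadratic in $H$ with Hessian $\tilde O(n)$, we have w.o.p.

$$\log\mathbb E_{\rm post}\exp\langle\nabla\mathcal H-dQH,\Xi\rangle\le L(H+\Xi)-L(H)-d\langle QH,\Xi\rangle+\tilde O(\sqrt n)\le n^{1/2+\zeta}.$$

By Markov's inequality, every entry of $\nabla\mathcal H-dQH$ is at most $2n^{3/4+\zeta}$ in absolute value, w.o.p.

Now $\nabla\mathcal H=dR_vH+V'^\top(Y'-V'H)$. By the Nishimori identity, the last term has the law of $V^\top Z'$, whose entries are at most $n^{3/4}$ w.o.p. Multiplying by $(dH)^{-1}$ gives $\|R_v-Q\|_F=\tilde O(n^{-2\zeta})$. ∎

**Lemma B.3.** *One of the following alternatives holds simultaneously for all neighbors with no deleted row.*

- *Spectral phase: $\operatorname{Tr}(\mathrm{Id}-Q)\ge\tau k/2$, $\ \partial_\lambda\mathcal I=G'(1)+o(k)$, and $r\ge r_*-C\Delta$.*
- *Decoded phase: $\operatorname{Tr}(\mathrm{Id}-Q)=O(\sqrt k)$, $\ \partial_\lambda\mathcal I=o(k)$, and $r\le r_*+C\Delta$.*

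*In both phases, $\operatorname{Tr}Q\ge ck$.*

*Proof.* Fix such a neighbor, and let $D=\mathrm{Id}-Q_v$. By Lemma B.2 and (B.4),

$$\partial_\lambda\mathcal I=\tfrac\gamma2\big[\operatorname{Tr}S^2-\operatorname{Tr}SQ_uSQ_v\big]+o(1).\tag{B.8}$$

Bound $\mathcal I(0,A,B)$ by the tangent plane at $(\lambda,0,HH^\top)$, with $A=\lambda'\gamma SQ_vS$. Drop the nonpositive term $-\frac\gamma2\operatorname{Tr}HH^\top D$ and take the supremum over $B$. Using (B.7) and (B.8), we obtain

$$\Psi_{\lambda'}(D)\le\mathcal I(\lambda,0,0)+(\lambda'-\lambda)\,\partial_\lambda\mathcal I+o(1)\qquad\text{for }|\lambda'-1|\le\tau'.\tag{B.9}$$

Suppose that $\operatorname{Tr}D\ge\tau k$. Lemma B.1(a, c) then gives $G(\lambda')-G(\lambda)\le(\lambda'-\lambda)\partial_\lambda\mathcal I+C\Delta$. Taking $\lambda'=\lambda\pm k^{-1/4}$ shows that $\partial_\lambda\mathcal I=G'(1)+o(k)$. Taking $\lambda'=\lambda$ in (B.9) gives $G(\lambda)\le r_0+\gamma r+C\Delta$, which is the bound on $r$.

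Suppose instead that $\operatorname{Tr}D\le\tau k$. Lemma B.1(a, b) with $\lambda'=1-\tau'$ gives $c\operatorname{Tr}D+(\lambda-\lambda')\partial_\lambda\mathcal I\le C\Delta$. Both terms on the left are nonnegative, so both are $O(\sqrt k)$. Taking $\lambda'=\lambda$ gives $r_0+\gamma r\le G(\lambda)+C\Delta$.

Every neighbor has $\operatorname{Tr}Q_v=\operatorname{Tr}Q+o(1)$, so all of them fall under the same alternative. Finally, (B.8) gives $\operatorname{Tr}S^2D\le(R_{\rm PCA}+o(1))\operatorname{Tr}S^2$ in either phase. Since $R_{\rm PCA}\le1-c$, we get $\operatorname{Tr}Q\ge ck$. ∎

## C Comparison with the Bayes oracle

### C.1 Changing the prior of one row

Let $A=\lambda\gamma SQS$. We first show that there is a constant $\delta>0$, independent of $b$, such that

$$\mathsf C(\beta A)\le\mathsf C(\beta\gamma S^2)-2\delta k\ \ \text{(spectral phase)},\qquad\mathsf C(\beta A)=\mathsf C(\beta\gamma S^2)+o(k)\ \ \text{(decoded phase)}.\tag{C.1}$$

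Replacing $\lambda$ by 1 changes $\mathsf C(\beta A)$ by $o(k)$. The map $Q\mapsto\mathsf C(\beta\gamma SQS)$ is concave, and its gradient at $\mathrm{Id}$ is at least $c\,\mathrm{Id}$. This proves the first claim.

For the second, write $Q$ as an average of its spectral projections. Their mean corank is $\operatorname{Tr}(\mathrm{Id}-Q)$. By interlacing, each unit of corank lowers the value of the map by at most $\mathsf C(\beta\gamma s_+^2)$. By concavity, the total loss is $O(\sqrt k\log b)$, which is $o(k)$ by (B.1).

From now on, $\nu_1$ is a code of rate

$$r_1=\mathsf C(\beta\gamma S^2)-\delta k .$$

Since $r_1\ge\frac k2(\log b-C)$, taking $b_0$ large ensures that

$$e^{r_1}\ge n^{1-a+3\varepsilon/4}=n^{\varepsilon/4}\cdot nw.\tag{C.2}$$

Also $ck\le r_1\le k^{3/2}$, so Lemma 2.2 applies.

**Lemma C.1.** *Consider two neighbors that differ only in the prior of one row. Changing this prior from $\bar\pi[\nu]$ to $\bar\pi[\nu_1]$ changes $n\mathcal I$ by $o(wk)$ in the spectral phase, and by $-\delta wk+o(wk)$ in the decoded phase.*

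*Proof.* Let $\mathcal D$ be the data with this row deleted. The row itself is $y=x+z$, where $x=\sqrt{\lambda/n}\,VSu$. By the chain rule, the mutual information depends on the law $\mu$ of $u$ only through

$$\mathcal J(\mu)=I(u,V;y\mid\mathcal D)=\tfrac12\mathbb E\|x\|^2-\mathbb E\,D_{\rm KL}(p\,\|\,\phi),$$

where $p$ is the density of $y$ given $\mathcal D$.

Put $\hat V=\mathbb E[V\mid\mathcal D]$ and $\tilde V=V-\hat V$. Let $\tilde V'$ be a conditionally independent copy of $\tilde V$. Taking conditional expectations in Lemma B.2 shows that w.o.p.

$$d^{-1}\hat V^\top\hat V-Q,\qquad d^{-1}\hat V^\top\tilde V,\qquad d^{-1}\tilde V^\top\tilde V'\qquad\text{are all }O(n^{-\zeta}).\tag{C.3}$$

These matrices are always $\tilde O(1)$.

**Step 1: Reduction to a $k$-dimensional channel.** Let $\mu$ be supported on $\|u\|^2\le bk$. Let $\hat p$ be the conditional density of $\hat x+z$, where $\hat x=\sqrt{\lambda/n}\,\hat VSu$. By convexity and the bound $D_{\rm KL}\le\chi^2$,

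$$\mathbb E\,D_{\rm KL}(p\,\|\,\hat p)\le\mathbb E\exp\big(\lambda n^{-1}u^\top S\tilde V^\top\tilde V'Su\big)-1=o(1).$$

Here the exceptional event in (C.3) contributes at most $\exp(n^{o(1)}-n^c)$.

Next, $\log(\hat p/\phi)$ is a $\tilde O(1)$-Lipschitz function of $\hat V^\top y/\sqrt n$. By (C.3), its expectations at $x+z$ and at $\hat x+z$ differ by $o(1)$. Hence $\mathbb ED_{\rm KL}(p\|\phi)=\mathbb ED_{\rm KL}(\hat p\|\phi)+o(1)$.

The channel $u\mapsto\hat x+z$ has signal-to-noise matrix $\lambda S\hat V^\top\hat VS/n=A+O(n^{-\zeta})$ w.o.p. Therefore

$$\mathcal J(\mu)=I_\mu(A)+\tfrac{\lambda\gamma}2\mathbb E_\mu\big[u^\top S(\mathrm{Id}-Q)Su\big]+o(1).$$

The laws $\nu$ and $\nu_1$ have equal second moments. Definition 2.1(a) now gives

$$\mathcal J(\sqrt\beta\cdot\nu_1)-\mathcal J(\sqrt\beta\cdot\nu)=-\big(\mathsf C(\beta A)-r_1\big)_++O(\sqrt k).\tag{C.4}$$

**Step 2: Special rows can be recognized.** By (C.3), w.o.p. the statistic $\hat V^\top y/\sqrt d$ equals $\sqrt{\lambda\gamma}\,QSu+o(1)$ plus Gaussian noise of covariance at most $2\,\mathrm{Id}$.

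For a non-special row, $\|QSu\|^2\le Ck$. For a special row under either prior, $\|QSu\|^2$ has mean $\beta\operatorname{Tr}SQ^2S\ge cbk$, by Lemma B.3. Its variance is $O(b^2k)$, by Definition 2.1(b).

Threshold the norm of the statistic at a small constant multiple of $\sqrt{bk}$. For large $b_0$, (B.1) shows that the false alarm probability is at most $e^{-cbk}+e^{-n^c}\le n^{-2}$. The miss probability is $O(1/k)$. So the label is recovered with error probability $O(w/k)$. By Fano's inequality and (B.1), under either prior,

$$I(\text{label};y\mid\mathcal D)=\mathsf h(w)-O\big(w(\log n)/k\big)=\mathsf h(w)-o(wk).$$

**Step 3: Combining the terms.** The identity (A.2) also holds for $\mathcal J$. The non-special terms cancel exactly, and the label terms agree up to $o(wk)$. The change is thus $w$ times (C.4), plus $o(wk)$. The claim follows from (C.1). ∎

### C.2 Translation of the phase boundary

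Let $\theta=\delta wk/G'(1)$, which is of order $w$.

**Lemma C.2.** *For $\lambda=1+O(w)$, uniformly over codes $\nu_1$ of rate $r_1$,*

$$\mathcal I_n(\lambda)=\mathcal I_0(\lambda+\theta)-\delta wk+o(wk).$$

*Proof.* Let $\lambda_m=\lambda+\theta(1-m/n)$. The increment $\mathcal I^*_{m+1}(\lambda_{m+1})-\mathcal I^*_m(\lambda_m)$ lies between two values of

$$\mathcal I_{m+1}(\lambda_{m+1},H)-\mathcal I_m(\lambda_m,H),$$

namely those at the minimizers $H$ for the two endpoints.

Fix either minimizer. The step changes the prior of one row and lowers $\lambda$ by $\theta/n$, so all models along it are neighbors. Apply Lemmas B.3 and C.1. In the spectral phase, $n$ times the difference is $o(wk)-\theta(G'(1)+o(k))$. In the decoded phase, it is $-\delta wk+o(wk)-o(\theta k)$. Both expressions equal $-\delta wk+o(wk)$. Sum over $m$ and apply (B.7). ∎

*Proof of Theorem 3.4(b).* For $x\in[-2,2]$, let

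$$F_n(x)=\frac{\mathcal I_0(1+\theta x)-\mathcal I_0(1)}{\theta\,G'(1)}.$$

These functions are concave and uniformly Lipschitz, and they do not depend on $\nu_1$. By (B.7) and the concavity of $\mathcal I_0(\cdot,H)$, Lemma B.3 gives

$$F_n(x')\le F_n(x)+\chi_n(x)(x'-x)+o(1)\qquad\text{for all }x,x'.\tag{C.5}$$

Here $\chi_n(x)$ is 1 in the spectral phase and 0 in the decoded phase.

**Step 1: Tuning the prior of $V$.** Let $\pi^\pm$ be codes of rates $r_*\pm C_1\sqrt k$. They have error $\Delta=C_0\sqrt k$. If $C_1$ is large, Lemma B.3 allows only the spectral phase for $\pi^+$ and only the decoded phase for $\pi^-$. So $F_n(1)\to1$ for $\pi^+$, and $F_n(1)\to0$ for $\pi^-$.

By (A.2), every mixture of $\pi^+$ and $\pi^-$ has rate $r_*$ with error $O(\sqrt k)$. For fixed $n$, the value $F_n(1)$ is continuous in the mixing weight. We may therefore choose a mixture $\pi$ for which $F_n(1)=1/2$.

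By (C.5), any subsequential uniform limit of $F_n$ is concave and has 0 or 1 as a supergradient at every point. It takes the values 0 at 0 and $1/2$ at 1. Hence

$$F_n(x)\to\min\{x,1/2\}\quad\text{uniformly on }[-2,2].\tag{C.6}$$

Let $\mathcal F$ consist of the priors $\bar\pi[\nu_1]$, where $\nu_1$ ranges over all codes of rate $r_1$. Its total variation diameter is at most $w$.

**Step 2: The oracle succeeds.** By Lemma C.2 and (C.6),

$$\mathcal I_n(1-\theta/4)-\mathcal I_n(1-\theta/2)=o(\theta k).$$

By concavity, $\operatorname{mmse}_{\bar\pi,\pi}(1-\theta/4)=o(1)$, uniformly over $\mathcal F$. Since $n^{-a}=o(\theta)$, the first assertion follows.

**Step 3: Every estimator fails.** By Lemma A.1 and (C.2), the normalized mutual information in the hierarchical model is $\mathcal I_0(\lambda)+o(wk)$. By (C.6), it increases by $\theta(G'(1)+o(k))/2$ between $\lambda=1$ and $\lambda=1+\theta/2$. By concavity, its derivative at 1 is at least $G'(1)-o(k)$.

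The Bayes risk of the hierarchical model is therefore at least $R_{\rm PCA}-o(1)$. This bounds the minimax risk over $\mathcal F$ from below. Proposition 3.2 gives the matching upper bound on the regret. ∎

Theorem 3.3(b) is the case $a=1/2$, with $\varepsilon/2$ in place of $\varepsilon$.

### C.3 Oracle Bayes AMP

*Proof of Proposition 3.6.* Let $\pi$ be a code of rate $\mathsf C(B_0/2)$. In (2.1), take $w=1/b$, $r_0=\mathsf C(\gamma S^2/8)$ and $r_1=\mathsf C(\beta\gamma S^2/4)$. By (A.1),

$$\tfrac14\operatorname{Tr}B_0E_\pi(B_0)\le I_\pi(B_0)-I_\pi(B_0/2)=O(\sqrt k).$$

Since $B_0\succeq c\,\mathrm{Id}$, the first trace is $O(\sqrt k)$. It follows that $\mathsf C(\beta_0A_0/2)\ge r_0$ and $\mathsf C(\beta A_0/2)\ge r_1$. By (A.2), we then have $I_{\bar\pi}(A_0)-I_{\bar\pi}(A_0/2)=O(\sqrt k)$. Comparison with the best linear estimator gives $E_\pi(B_0)\preceq(\mathrm{Id}+B_0)^{-1}$, so $A_0\succeq c\,\mathrm{Id}$. The second trace is therefore also $O(\sqrt k)$.

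For the lower bound, reveal $V$. When $b_0$ is large, $e^{r_1}\ge n^{1+\varepsilon/4}$. By Lemma A.1 and the concentration of $V^\top V/d$, the hierarchical model satisfies

$$n^{-1}I(X;Y_\lambda\mid V)=I_{\bar\pi[\nu]}(\lambda\gamma S^2)+o(1).$$

Between $\lambda=1$ and $\lambda=2$, this increases by at least $w[\mathsf C(2\beta\gamma S^2)-\mathsf C(\beta\gamma S^2)]-O(\sqrt k)\ge ck/b$. By concavity, the Bayes risk at $\lambda=1$ is at least $c/b$. ∎

## D Analysis of the regret below the critical rank

### D.1 A finite family of priors

We use moment matching on small cells, as in [GV01, JZ09, SG20].

**Lemma D.1.** *Suppose that $\alpha\le1-\varepsilon$ and $b\ge b_0(\varepsilon)$. There is a set $\mathcal Q$ of priors on $\{\|u\|^2\le bk\}$, with $\log|\mathcal Q|=\tilde O(n^{\alpha+\varepsilon/4})$, that has the following property. For each $\mu\in\mathcal P(b)$, some $\mu'\in\mathcal Q$ has second moment $\mathrm{Id}+o(1)$, and the laws of $A^{1/2}x+z$ under $\mu$ and $\mu'$ are within $n^{-9}$ in total variation for all $0\preceq A\preceq K\,\mathrm{Id}$.*

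*Proof.* Partition the ball into at most $(3\sqrt b)^k$ cells, each within distance $\sqrt k$ of a center. Let $\ell=\lceil20\log n\rceil$. By Carathéodory's theorem, the restriction of $\mu$ to each cell can be replaced by $\binom{\ell+k}k$ atoms with the same moments up to degree $\ell$.

Normalize and recenter the two measures on one cell, and apply $A^{1/2}$. Let $m_i,m_i'$ be the resulting moment tensors, and let $p,p'$ be the output densities. Expanding $e^{\langle x,x'\rangle}$ in a power series gives

$$\int\frac{(p-p')^2}\phi=\sum_{i>\ell}\frac{\|m_i-m_i'\|_F^2}{i!}\le4\sum_{i>\ell}\Big(\frac{eKk}i\Big)^i\le4n^{-20}.$$

The last step uses $k\le2\log n/\log b$ and $b\ge b_0$. So the total variation error is at most $n^{-10}$.

The total number $N$ of atoms satisfies

$$\log N\le\tfrac k2\log b+k\log\big(3e(1+\ell/k)\big)\le\Big(\alpha+C\frac{\log\log b}{\log b}\Big)\log n\le(\alpha+\varepsilon/4)\log n .$$

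Round the atoms to an $n^{-10}$-net of the ball, and the weights to multiples of $n^{-12}$. There are $\exp(\tilde O(N))$ priors of this form, and the rounding adds $O(n^{-10})$ to the error. ∎

### D.2 From approximation to regret

*Proof of Theorem 3.4(a).* Given $\bar\pi$ and $\pi$, choose $\bar\pi'$ and $\pi'$ by Lemma D.1. Let $P$ and $P'$ be the corresponding laws of $Y$.

Conditionally on $V$, the rows of $Y$ are independent Gaussian channels with signal-to-noise matrix $SV^\top VS/n$, which is at most $K\,\mathrm{Id}$ w.o.p. The same holds for the columns, conditionally on $U$. Replacing the two priors in turn gives $\operatorname{TV}(P,P')=O(n^{-8})$.

Let $\Lambda=\log(dP/dP')$. The bounded supports give $\|\Lambda\|_{L^2(P)}=\tilde O(n^{3/2})$. Since $\Lambda_+\le(1+\Lambda_+)(1-e^{-\Lambda})_+$, the Cauchy–Schwarz inequality gives

$$D_{\rm KL}(P\|P')\le\|1+\Lambda_+\|_{L^2(P)}\operatorname{TV}(P,P')^{1/2}\le1 .$$

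As in [YB99], let $\Pi$ be the law of $X$ when the two priors are drawn uniformly from $\mathcal Q$, and let $P_\Pi$ be the resulting law of $Y$. Then $D_{\rm KL}(P\|P_\Pi)\le1+2\log|\mathcal Q|$. The mismatched estimation identity of [Ver10] states that

$$2D_{\rm KL}(P\|P_\Pi)=\int_0^1\Big(\mathbb E\|X-\mathbb E_\Pi[X\mid Y_\lambda]\|_F^2-\mathbb E\|X-\mathbb E[X\mid Y_\lambda]\|_F^2\Big)\,d\lambda,$$

where the outer expectations are under the true priors. The integrand is nonnegative.

Our estimator draws $\lambda$ uniformly from $[1-\eta,1]$, simulates $Y_\lambda$ as $\sqrt\lambda\,Y+\sqrt{1-\lambda}\,Z'$ with fresh noise, and outputs $\mathbb E_\Pi[X\mid Y_\lambda]$. Averaging over this randomization can only lower the risk. Since $\operatorname{mmse}$ is nonincreasing, the risk is at most

$$\operatorname{mmse}_{\bar\pi,\pi}(1-\eta)+\frac{2+4\log|\mathcal Q|}{\eta\,d\operatorname{Tr}S^2}.$$

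The last term is $\tilde O(n^{-a-3\varepsilon/4})/\eta$. ∎

*Proof of Theorem 3.3(a).* By Pinsker's inequality, the joint laws of $(X,Y_1)$ and $(X,Y_{1-\eta})$ are within $\tilde O(\eta\sqrt n)$ in total variation. The normalized loss of a posterior mean is always $\tilde O(1)$. Hence

$$\operatorname{mmse}(1-\eta)-\operatorname{mmse}(1)=\tilde O(\eta\sqrt n).\tag{D.1}$$

Apply Theorem 3.4(a) with $a=1/2$, with $\varepsilon/2$ in place of $\varepsilon$, and with $\eta=n^{-1/2-\varepsilon/6}$. This gives $\operatorname{Reg}_n(0)=\tilde O(n^{-\varepsilon/6})$. ∎

*Proof of Proposition 3.5.* Apply Lemma D.1 with $\varepsilon/2$, and repeat the proof of Theorem 3.4(a) for the independent rows. The excess risk over $\operatorname{mmse}(1-\eta)$ is $\tilde O(n^{-3\varepsilon/8})/\eta$. The oracle now estimates each row from its own observation. Pinsker's inequality can thus be applied to a single row, which improves the right side of (D.1) to $\tilde O(\eta)$. Take $\eta=n^{-\varepsilon/8}$. ∎
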